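# A trust-region algorithm for convex quadratic minimization that competes with the shortest sequence of interior steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic function is minimized over a bounded convex set, starting from the analytic center of a self-concordant barrier with parameter $\vartheta$. Each step is confined to a Dikin ellipsoid of the barrier. An algorithm is given which, for every $m$, matches the objective value of the best sequence of $m$ such steps within $O(\vartheta^{1/4}m\ln(r+2))$ steps, where $r$ is at most the rank of the quadratic form. With the trust-region subproblem of Lu and Yuan, the best possible factor is of order $\vartheta^{1/2}$, however the penalty parameters are chosen. It is also proved that no deterministic method which takes such steps and learns the barrier only on its trust regions can improve the exponent $1/4$.

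**Key words.** interior-point algorithm, self-concordant barrier, trust-region subproblem, Riemannian distance, lower bound.

## 1 Introduction

The use of a barrier's ellipsoids as trust regions goes back to Dikin [1]. Lu and Yuan [4] applied it to the merit function $\eta q+F$, where $q$ is a convex quadratic and $F$ is a self-concordant barrier with parameter $\vartheta$. They obtained a polynomial bound on the number of steps. Tran-Dinh, Kyrillidis and Cevher [9] later gave a proximal path-following method with complexity $O(\sqrt\vartheta\ln(1/\epsilon))$.

The trust region in [4] is defined by $F''$ alone, and not by the Hessian of the merit function. The admissible steps therefore do not depend on the objective, and every objective value is attained by some shortest sequence of them. This suggests a question. How many more steps than this shortest sequence must an algorithm take?

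The closest earlier work concerns linear objectives. Nesterov and Todd [8] proved that the primal-dual central path is within a factor $\sqrt2$ of a shortest curve in the barrier metric. Nesterov and Nemirovski [7] proved that the primal central path of a bounded set is within a factor $O(\vartheta^{1/4})$, up to additive terms. These results do not transfer to a quadratic objective through its epigraph, because that changes the barrier and hence the distance. Dvurechensky and Nesterov [2] minimize a self-concordant function in a number of steps proportional, up to a logarithm, to the square root of its initial gap. For $\eta q+F$ this gap can grow linearly with $\eta$.

In this paper we answer the question for convex quadratic objectives, up to a factor $\ln(r+2)$ with $r\le\operatorname{rank}q''$. All methods start at the analytic center.

- The subproblem of [4] can lose a factor of order $\sqrt\vartheta$ on a box, whatever penalty parameters are used (Theorem 4.1).
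- If the linear term of $q$ may also be rescaled, the factor drops to $O(\vartheta^{1/4}\ln(r+2))$ (Theorem 3.1). This bound involves neither the accuracy nor the magnitudes of the coefficients of $q$.
- Every deterministic method that explores the barrier through its trust regions loses a factor $\Omega(\vartheta^{1/4})$ on some linear problem (Theorem 4.2).

Several tools are borrowed. The Cauchy–Schwarz argument in Lemma 2.4 comes from [7] and [2], and the curve followed in Phase I below is the path of [2] for the merit function. Crossing a long parameter interval in one step is in the spirit of Vavasis and Ye [10]. The box example resembles the examples with separated scales in [3], and Theorem 4.2 uses a resisting oracle in the sense of [5]. The new ingredients of the algorithm are a bound for Phase I that does not involve the gap of the merit function, and the choice of $\eta$ by bisection over the spectrum of $q''$.

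## 2 Self-concordant barriers and trust-region steps

This section collects the estimates needed in section 3. Let $K$ be a compact convex set with nonempty interior $K^\circ$ in a finite-dimensional space $E$. Let $F$ be a self-concordant barrier for $K$ with parameter at most $\vartheta$, where $\vartheta\ge1$. That is, $F$ is convex and $C^3$ on $K^\circ$, tends to infinity at the boundary, and satisfies
$$|F'''(x)[v,v,v]|\le2\|v\|_x^3,\qquad \|F'(x)\|_x^*\le\sqrt\vartheta .$$
Here $\|v\|_x=\langle v,F''(x)v\rangle^{1/2}$ and $\|\cdot\|_x^*$ is the dual norm.

In sections 2 and 3 we choose the origin and the inner product so that $F'(0)=0$ and $F''(0)=I$, and we take $F(0)=0$. Thus $F\ge0$. The letter $C$ denotes absolute constants. Put
$$D=\vartheta+2\sqrt\vartheta,\qquad \omega(s)=s-\ln(1+s),\qquad \omega_*(s)=-s-\ln(1-s).$$

**Definition 2.1.** *The trust region at $x\in K^\circ$ is $\{u:\|u-x\|_x\le\frac15\}$. A point $y$ is reachable in $m$ steps if there are points $y_0,\dots,y_m=y$ such that $y_0$ is the analytic center and each $y_{i+1}$ lies in the trust region at $y_i$.*

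The following facts are standard; see Chapter 4 of Nesterov [6].

**Lemma 2.1.** *Let $x\in K^\circ$.*

*a) If $s=\|d\|_x<1$, then $x+d\in K^\circ$, and $(1-s)\|v\|_x\le\|v\|_{x+d}\le\|v\|_x/(1-s)$ for all $v$. Moreover,*
$$\|F'(x+d)-F'(x)-F''(x)d\|_x^*\le\frac{s^2}{1-s},\qquad F(x+d)\le F(x)+\langle F'(x),d\rangle+\omega_*(s).$$

*b) For $u\in K^\circ$, $F(u)\ge F(x)+\langle F'(x),u-x\rangle+\omega(\|u-x\|_x)$.*

*c) For $u\in K$, $\langle F'(x),u-x\rangle\le\vartheta$. If $\langle F'(x),u-x\rangle\ge0$, then $\|u-x\|_x\le D$.*

By part a), a curve starting at $x$ has length at least $4/25$ in the barrier metric when it first reaches the boundary of the trust region at $x$. Hence the end of a curve of length $L$ from the analytic center is reachable in at most $25L/4+1$ steps. Conversely, each step has length at most $1/4$.

For $y\in K^\circ$ define
$$\Gamma(y)=D\max\{1,\|F''(y)\|^{1/2}\}\ge3 .$$

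**Lemma 2.2.** *a) $\|u\|\le D$ for $u\in K$, and $\|v\|\le D\|v\|_x$ for $x\in K^\circ$, $v\in E$.*

*b) With $\Gamma=\Gamma(y)$, we have $\|y\|_y\le\Gamma$, and $F(y+v)\le\Gamma^2/2$ whenever $\|v\|_y\le\frac12$.*

**Proof.** The first claim is Lemma 2.1 c) at the origin. If $\|v\|_x\le1$, then $x\pm v\in K$, so $\|v\|\le D$. This proves a), and also gives $\|y\|_y\le\Gamma$. Since $\sqrt\vartheta\le\Gamma/3$, convexity gives $F(y)\le\langle F'(y),y\rangle\le\Gamma^2/3$. Therefore $F(y+v)\le\Gamma^2/3+\Gamma/6+\omega_*(\frac12)\le\Gamma^2/2$. □

We call $g$ an *approximate gradient* at $x$ if $\|g-F'(x)\|_x^*\le\frac1{16}$.

**Lemma 2.3.** *Let $g$ be an approximate gradient at $x$, let $\|d\|_x\le\frac15$, and put $g^+=F'(x)+F''(x)d$. Then $g^+$ is an approximate gradient at $x+d$, and*
$$F(u)\ge F(x)+\langle g,u-x\rangle-\tfrac1{400}\qquad(u\in K^\circ).\tag{2.1}$$
*If $\|d\|_x=\frac15$, then*
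$$\langle g^+-g,d\rangle\ge\tfrac1{40},\qquad F(x+d)-F(x)\ge\langle g,d\rangle+\tfrac1{200}.\tag{2.2}$$

**Proof.** By Lemma 2.1 a), the error of $g^+$ at $x+d$ is at most $(1/5)^2/(4/5)^2=1/16$. Inequality (2.1) follows from Lemma 2.1 b), because
$$\min_{s\ge0}\left(\omega(s)-\tfrac s{16}\right)=-\omega_*(\tfrac1{16})>-\tfrac1{400}.$$
For (2.2), use $|\langle g-F'(x),d\rangle|\le\frac1{80}$, together with $\frac1{25}-\frac1{80}>\frac1{40}$ and $\omega(\frac15)-\frac1{80}>\frac1{200}$. □

**Lemma 2.4.** *Let $b_0,\dots,b_N>0$ and $\delta=\frac1{400}$. Suppose that $p_k\ge\delta$ and $(b_{k+1}/b_k-1)p_k\ge\delta$ for $0\le k<N$. Then*
$$N^2\le C\Big(\sum_{k<N}p_k\Big)\ln\frac{b_N}{b_0}.$$

**Proof.** The function $p\ln(1+\delta/p)$ is increasing, so $p_k\ln(b_{k+1}/b_k)\ge\delta\ln2$. Take square roots, sum over $k$, and apply the Cauchy–Schwarz inequality. □

## 3 The two-parameter trust-region algorithm

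We now describe the algorithm and bound its number of steps. The problem is
$$\min\ q(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\quad\text{subject to}\quad x\in K,\tag{3.1}$$
where $Q$ is symmetric positive semi-definite. Its optimal value is denoted by $q^*$. The subproblem of [4] at a point $x$ is
$$\min\ \langle\eta(Qx+c)+F'(x),d\rangle+\tfrac12\langle d,(\eta Q+F''(x))d\rangle\quad\text{s.t.}\quad\|d\|_x\le\alpha.\tag{3.2}$$
We take $\alpha=\frac15$ and replace $c$ by $tc$, with a second parameter $t\in[0,1]$. The unconstrained minimizer of the resulting model is
$$d(\eta,t)=-(\eta Q+F''(x))^{-1}\big(\eta(Qx+tc)+F'(x)\big).\tag{3.3}$$

Call the triple $(x,\eta,t)$ *centered* if $g=-\eta(Qx+tc)$ is an approximate gradient at $x$. The triples $(0,\eta,0)$ and $(0,0,1)$ are centered. At a centered triple, $(\eta Q+F''(x))d(\eta,t)=g-F'(x)$, which gives $\|d(\eta,t)\|_x\le\frac1{16}$. For new parameters and $d=d(\eta^+,t^+)$ we have
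$$F'(x)+F''(x)d=-\eta^+\big(Q(x+d)+t^+c\big).$$
So if $\|d\|_x\le\frac15$, then $(x+d,\eta^+,t^+)$ is centered by Lemma 2.3. This leads to two kinds of iteration, in which the radius determines the new parameter.

**Phase I** keeps $\eta>0$ fixed and starts from $(0,\eta,0)$. If $\|d(\eta,1)\|_x\le\frac15$, take this step, set $t=1$ and report success. Otherwise choose $t^+\in(t,1)$ with $\|d(\eta,t^+)\|_x=\frac15$, take this step and repeat.

**Phase II** starts from a centered triple with $t=1$. If some $\eta^+>\eta$ satisfies $\|d(\eta^+,1)\|_x=\frac15$, take this step and repeat. Otherwise take the step $d=\lim_{\eta'\to\infty}d(\eta',1)$ and stop.

In the last case the rational function $d(\eta',1)$ stays in the trust region, so the limit exists. Since $\eta'q'(x+d(\eta',1))$ stays bounded, we get $q'(x+d)=0$, and $x+d$ solves (3.1).

As in [4], subproblems are solved exactly. A step needs one evaluation of $F'$ and $F''$, linear algebra, and the solution of one scalar equation.

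Round the reciprocal of each positive eigenvalue of $Q$ up to an integer power of two. Let $\bar\eta_1<\dots<\bar\eta_r$ be the distinct numbers obtained, and set $\bar\eta_0=0$, $\bar\eta_{r+1}=\infty$. Then $r\le\operatorname{rank}Q$.

**Algorithm 3.1.** *(A Two-Parameter Trust-Region Algorithm)*

*Step 0* **Initialization.** *Compute $\bar\eta_1,\dots,\bar\eta_r$ and set $M=1$.*

*Step 1* **Start a bisection.** *Set $j=0$, $j'=r+1$, and store the triple $(0,0,1)$.*

*Step 2* **Test a penalty parameter.** *While $j'>j+1$, put $l=\lfloor(j+j')/2\rfloor$ and run at most $M$ steps of Phase I with $\eta=\bar\eta_l$. On success, set $j=l$ and store the final triple in place of the old one. Otherwise set $j'=l$.*

*Step 3* **Increase the penalty parameter.** *Run at most $M$ steps of Phase II from the stored triple. If it stops, terminate. Otherwise double $M$ and go to Step 1.*

All steps, including those of unsuccessful tests, are counted below.

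**Theorem 3.1.** *a) For every $y\in K^\circ$, Algorithm 3.1 generates a point $x$ with $q(x)\le q(y)$ in at most*
$$C\ln(r+2)\sqrt{(1+F(y))\ln\Gamma(y)}\tag{3.4}$$
*steps.*

*b) If $y$ is reachable in $m\ge1$ steps, then (3.4) is at most $C\vartheta^{1/4}m\ln(r+2)$.*

*c) For $0<\epsilon<1$, a point with $q(x)-q^*\le\epsilon(q(0)-q^*)$ is generated in at most $C\sqrt\vartheta\ln(r+2)\ln(3\vartheta/\epsilon)$ steps.*

To prove part a), fix $y$ and write
$$\Gamma=\Gamma(y),\qquad B=\sqrt{(1+F(y))\ln\Gamma},\qquad\gamma=\frac1{8D^2}.$$
For $\eta\ge0$ define
$$\phi(\eta)=\max_{x\in E}\Big\{\eta(q(y)-q(x))-\frac\gamma2\|x\|^2\Big\}.\tag{3.5}$$
With $A=\eta Q+\gamma I$, the maximizer is $z=-\eta A^{-1}c$, and
$$\phi(\eta)=\tfrac12\langle y-z,A(y-z)\rangle-\tfrac\gamma2\|y\|^2.\tag{3.6}$$
The function $\phi$ is convex and continuous, and $\phi(0)=0$. Let
$$\eta_y=\sup\{\eta:\phi(\eta)\le1\}\in(0,\infty].$$
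Then $\phi(\eta)\le1$ for all finite $\eta\le\eta_y$. If $\eta_y<\infty$, then $\phi(\eta_y)=1$. If $\eta_y=\infty$, then $y$ minimizes $q$ on $E$ by (3.5), so $q'(y)=0$.

The next two lemmas show that Phase I is short below this threshold, and that Phase II is short once no $\bar\eta_l$ lies between its starting parameter and the threshold.

**Lemma 3.1.** *If $0<\eta\le\eta_y$ and $\eta<\infty$, then Phase I succeeds in at most $CB$ steps.*

**Proof.** Suppose that the first $N\ge2$ steps end with $t<1$. Denote the triples by $(x_k,\eta,t_k)$, and put
$$d_k=x_{k+1}-x_k,\qquad\tau_k=t_{k+1}-t_k,\qquad w_k=x_k-t_kz,\qquad a_k=-\langle Aw_k,z\rangle .$$
The approximate gradients are $g_k=-\eta(Qx_k+t_kc)=\gamma x_k-Aw_k$. By Lemma 2.2 a), $\gamma\|d_k\|^2\le\frac1{200}$. Since $d_k=w_{k+1}-w_k+\tau_kz$, inequality (2.2) gives
$$\tfrac1{40}\le\gamma\|d_k\|^2-\langle A(w_{k+1}-w_k),d_k\rangle\le\tfrac1{200}+\tau_k(a_{k+1}-a_k).$$
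Hence
$$\tau_k(a_{k+1}-a_k)\ge\tfrac1{50}.\tag{3.7}$$
As $a_0=0$, the $a_k$ increase and $a_1\ge\frac1{50}$.

Consider the potential
$$\Psi(u,s)=F(u)-\tfrac\gamma2\|u\|^2+\tfrac12\langle u-sz,A(u-sz)\rangle,\qquad\Psi_k=\Psi(x_k,t_k).$$
Expanding its second term exactly and using the convexity of its third term, we find
$$\Psi(u,s)-\Psi_k\ge\big[F(u)-F(x_k)-\langle g_k,u-x_k\rangle\big]-\tfrac\gamma2\|u-x_k\|^2+a_k(s-t_k).\tag{3.8}$$
With $(u,s)=(x_{k+1},t_{k+1})$ and (2.2), this yields
$$p_k:=\Psi_{k+1}-\Psi_k\ge a_k\tau_k+\tfrac1{400}.\tag{3.9}$$
In particular $\Psi_N\ge\Psi_0=0$.

Now take $k=N$ and $u=sy$ in (3.8), where $s\ge1$ and $sy\in K^\circ$. By (3.6), $\Psi(sy,s)=F(sy)+s^2\phi(\eta)$. Using (2.1), $\|u-x_N\|\le2D$ and $\phi(\eta)\le1$, we obtain
$$\Psi_N+a_N(s-t_N)\le F(sy)+s^2+\tfrac12 .$$
For $s=1$ this gives $\sum_kp_k=\Psi_N\le F(y)+\frac32$. For $s=1+1/(2\Gamma)$, Lemma 2.2 b) gives
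$$a_N\le2\Gamma(\Gamma^2/2+2)\le2\Gamma^3 .$$
By (3.7) and (3.9), Lemma 2.4 applies to $a_1,\dots,a_N$. Thus $(N-1)^2\le C(F(y)+\frac32)\ln(100\Gamma^3)$, and $N\le CB$. □

**Lemma 3.2.** *Let $0\le j\le r$ and $\bar\eta_{j+1}\ge\eta_y$. From any centered triple $(x_0,\bar\eta_j,1)$, Phase II generates a point with $q(x)\le q(y)$ in at most $CB$ steps.*

**Proof.** Let $(x_k,\eta_k,1)$, $0\le k\le N$, be the initial triples of the run, and suppose that $q(x_k)>q(y)$ for all of them. Each step $d_k=x_{k+1}-x_k$ then has $\|d_k\|_{x_k}=\frac15$. The approximate gradients are $g_k=-\eta_kq'(x_k)$. By (2.1) and the convexity of $q$,
$$F(u)\ge F(x_k)+\eta_k(q(x_k)-q(u))-\tfrac1{400}\qquad(u\in K^\circ).\tag{3.10}$$
In particular $F(x_k)\le F(y)+\frac1{400}$.

*Steps in a given range of $\eta$.* If $\eta_k>0$, the monotonicity of $q'$ gives $\langle g_{k+1},d_k\rangle\le(\eta_{k+1}/\eta_k)\langle g_k,d_k\rangle$. So by (2.2),
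$$(\eta_{k+1}/\eta_k-1)\langle g_k,d_k\rangle\ge\tfrac1{40}.$$
Hence $\langle g_k,d_k\rangle\ge0$, which is also true when $\eta_k=0$. By (2.2) again,
$$p_k:=F(x_{k+1})-F(x_k)\ge\langle g_k,d_k\rangle+\tfrac1{200}.$$
Summing, we get
$$N\le200F(y)+1 .\tag{3.11}$$
Moreover, by Lemma 2.4, for $0<a<b$,
$$\#\{k:a\le\eta_k<\eta_{k+1}\le b\}\le C\sqrt{(1+F(y))\ln(b/a)}.\tag{3.12}$$

*A bound on $g_k$.* The convexity of $q$ gives $\langle g_k,y-x_k\rangle\ge0$. Apply (2.1) with $u=y+v$ and $\|v\|_y\le\frac12$. By Lemma 2.2 b), $\langle g_k,v\rangle\le\Gamma^2/2+\frac1{400}$. This holds for every $v$ with $\|v\|\le D/(2\Gamma)$, so
$$\|g_k\|\le\Gamma^3 .\tag{3.13}$$

*A bound on $\eta_k$.* Suppose that $\eta_y<\infty$, and let $A$ and $z$ correspond to $\eta=\eta_y$. With $s=\|z\|/D$, the equation $\phi(\eta_y)=1$ reads
$$\eta_y(q(y)-q(z))=1+s^2/16\ge(1+s)/3 .$$
Put $u=y+\dfrac{z-y}{2\Gamma(1+s)}$. Then $\|u-y\|_y\le\frac12$, and $q(y)-q(u)\ge1/(6\Gamma\eta_y)$ by convexity. From (3.10) and Lemma 2.2 b),
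$$\eta_k\le4\Gamma^3\eta_y .\tag{3.14}$$

*Splitting the spectrum.* Let $P_1$ be the orthogonal projection onto the span of those eigenvectors of $Q$ whose eigenvalues produced $\bar\eta_1,\dots,\bar\eta_j$. Let $P_2=I-P_1$. The eigenvalues of $Q$ are at least $1/\bar\eta_j$ on the range of $P_1$, and at most $2/\eta_y$ on the range of $P_2$. If $j=0$, then $P_1=0$. We claim that
$$\|P_2q'(x)\|\le5D/\eta_y\qquad(x\in K).\tag{3.15}$$

If $\eta_y=\infty$, then $P_2Q=0$ and $q'(x)=Q(x-y)$, so the left side vanishes. Otherwise put $h=A(y-z)=\eta_yq'(y)+\gamma y$. By (3.6),
$$\langle h,A^{-1}h\rangle=2+\gamma\|y\|^2\le\tfrac{17}8 .$$
On the range of $P_2$ we have $A\preceq(2+\gamma)I$. Therefore
$$\eta_y\|P_2q'(y)\|\le\sqrt{\tfrac{17}8(2+\gamma)}+\gamma D<3\le D .$$
Adding $\eta_y\|P_2Q(x-y)\|\le4D$ proves (3.15).

From (3.15) and $\|d_k\|\le D/5$,
$$\langle g_{k+1}-g_k,P_2d_k\rangle\le2\Gamma^2\eta_{k+1}/\eta_y .$$
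If $j\ge1$, then $Qd_k=g_k/\eta_k-g_{k+1}/\eta_{k+1}$. So (3.13) gives $\|P_1d_k\|\le2\Gamma^3\bar\eta_j/\eta_k$, and
$$\langle g_{k+1}-g_k,P_1d_k\rangle\le4\Gamma^6\bar\eta_j/\eta_k .$$
By (2.2), the left sides of the last two displays add up to at least $\frac1{40}$. Every step is therefore of one of two kinds:

1. $j\ge1$ and $\bar\eta_j\le\eta_k\le320\Gamma^6\bar\eta_j$;
2. $\eta_y<\infty$ and $\eta_y/(160\Gamma^2)\le\eta_{k+1}\le4\Gamma^3\eta_y$.

The upper bound in the second case is (3.14). Since the $\eta_k$ increase, all but at most one step of each kind have both $\eta_k$ and $\eta_{k+1}$ in the stated interval. The endpoints of each interval have ratio at most $C\Gamma^6$. Now (3.12) gives $N\le CB$. □

**Proof of Theorem 3.1 part a).** Consider a pass in which $M$ is at least the bounds of Lemmas 3.1 and 3.2. When Step 2 ends, either $j=r$, or Phase I has failed with $\eta=\bar\eta_{j+1}$. In both cases $\bar\eta_{j+1}\ge\eta_y$, in the second by Lemma 3.1. No monotonicity of the tests is needed here. By Lemma 3.2, Step 3 then generates the required point.

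A pass takes at most $M(\lceil\log_2(r+1)\rceil+1)$ steps. Summing over $M=1,2,4,\dots$ gives (3.4). If the algorithm terminates earlier, it has solved (3.1). □

**Proof of Theorem 3.1 part b).** Let $y_0,\dots,y_m$ be as in Definition 2.1, and put $\nu_i=\|F'(y_i)\|_{y_i}^*$. Lemma 2.1 a) gives
$$\Gamma\le3\vartheta(\tfrac54)^m,\qquad\nu_{i+1}\le\tfrac54\nu_i+\tfrac5{16},\qquad F(y_{i+1})-F(y_i)\le\tfrac15\nu_i+\omega_*(\tfrac15).$$
Since $\nu_0=0$, we have $\nu_i\le\min\{\sqrt\vartheta,\ \frac54((\frac54)^i-1)\}$. Summing,
$$F(y)\le\min\{m\sqrt\vartheta,\ (\tfrac54)^m-1\}.\tag{3.16}$$
If $m\ge\ln(3\vartheta)$, then $B^2\le4\sqrt\vartheta\,m^2$. If $m<\ln(3\vartheta)$, then $B^2\le2(3\vartheta)^{1/4}\ln(3\vartheta)\le C\sqrt\vartheta$. □

**Proof of Theorem 3.1 part c).** Let $x^*$ solve (3.1) and take $y=(1-\epsilon)x^*$. Then $q(y)-q^*\le\epsilon(q(0)-q^*)$. By Lemma 2.1 c), the derivative of $F(sx^*)$ is at most $\vartheta/(1-s)$, so $F(y)\le\vartheta\ln(1/\epsilon)$.

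If $\|v\|\le1$, then $y\pm\epsilon v\in K$. For one of the two signs the second statement of Lemma 2.1 c) applies, and it gives $\epsilon\|v\|_y\le D$. Thus $\Gamma\le D^2/\epsilon$, and part a) finishes the proof. □

## 4 The lower bounds

This section shows that the second parameter cannot be dispensed with, and that the exponent $1/4$ cannot be lowered. The normalization of section 2 is no longer imposed.

The proof of (3.11) holds for any centered starting triple with $t=1$. Together with (3.16), it shows that Phase II alone, started at the analytic center with $\eta=0$, matches any $m$ steps in $O(\sqrt\vartheta\,m)$ steps. The next theorem shows that no use of (3.2) does better.

**Theorem 4.1.** *Let $K=[-1,1]^n$ and $F(x)=-\sum_i\ln(1-x_i^2)$, so that $\vartheta=n$, and let*
$$q(x)=\tfrac12\sum_{i=1}^n16^{-i}(x_i-\tfrac12)^2 .$$
*The minimizer is reachable in $\lceil6\sqrt n\rceil$ steps. Suppose that $x_0=0$, and that each further iterate is obtained by solving (3.2) at some earlier iterate, with arbitrary $\eta\ge0$ and $0<\alpha\le\frac14$. Then the last coordinate of each of $x_0,\dots,x_{n-1}$ is at most $\frac1{16}$. In particular, none of these points is optimal.*

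**Proof.** Write $f(s)=-\ln(1-s^2)$. On $[0,\frac12]$ we have $2\le f''\le\frac{40}9$ and $0\le f'(s)/f''(s)\le s$. The upper bound on $f''$ shows that $\lceil6\sqrt n\rceil$ equal steps along the segment to $(\frac12,\dots,\frac12)$ are admissible.

A solution of (3.2) satisfies
$$(\eta Q+(1+\mu)F''(x))d=-\eta q'(x)-F'(x)$$
for some $\mu\ge0$. Put $\tau_i=16^{-i}\eta/(1+\mu)$ and $p_i=\tau_i/(\tau_i+f''(x_i))$. The new point $x^+=x+d$ has coordinates
$$x_i^+=\frac{p_i}2+(1-p_i)\Big(x_i-\frac{f'(x_i)}{(1+\mu)f''(x_i)}\Big).$$
So $x\in[0,\frac12]^n$ implies $x^+\in[0,\frac12]^n$, and $p_i/2\le x_i^+\le x_i+p_i/2$.

We show by induction on $k<n$ that, for every $i>k$, the $i$-th coordinates of the iterates numbered $0,\dots,k$ are at most $16^{k-i}$. This is clear for $k=0$.

Let $x$ be one of these iterates. Its coordinate with index $k+1$ is at most $\frac1{16}$, and a step changes it by at most $1/(4\sqrt2)$. It therefore stays below $\frac14$. This forces $p_{k+1}<\frac12$, that is, $\tau_{k+1}<f''(\frac1{16})<3$. For $i\ge k+2$ we obtain
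$$x_i^+\le x_i+\tau_i/4\le\big(\tfrac1{16}+\tfrac34\big)16^{k+1-i}\le16^{k+1-i}.$$
This completes the induction. □

On this example, (3.4) shows that Algorithm 3.1 finds the exact minimizer in $O(\sqrt n\ln^{3/2}(n+1))$ steps.

**Definition 4.1.** *A local method is a deterministic rule which is given $q$, $\vartheta$ and the analytic center $x_0$. After generating an iterate, it is told the trust region at that iterate and the restriction of $F$ to it. Each new iterate must lie in the trust region at some earlier iterate.*

Algorithm 3.1 is a local method.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. For every local method and every sufficiently large $\vartheta$, there are a polytope, a self-concordant barrier for it with parameter at most $\vartheta$, a linear objective $q$, and a point $y$ reachable in $m$ steps, with $1\le m\le C\vartheta^{1/4}$, such that*
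$$q(x_k)>q(y)\qquad\text{for all }k\le c_0\vartheta^{1/4}m .$$

The proof uses constraints which stay invisible until they are approached. Define
$$b(\xi)=\begin{cases}0,&\xi\le0,\\-\ln(1-\xi)-\xi-\xi^2/2-\xi^3/3,&0<\xi<1.\end{cases}$$
This function is convex and $C^3$. For $0<\xi<1$,
$$b'=\frac{\xi^3}{1-\xi},\qquad b''=\frac1{(1-\xi)^2}-1-2\xi=\frac{3\xi^2-2\xi^3}{(1-\xi)^2},\qquad b'''=\frac2{(1-\xi)^3}-2 .$$
Consequently,
$$(b')^2\le b'',\qquad 0\le b'''\le2(b''+3)^{3/2}.\tag{4.1}$$

Let $T\ge24$ be an integer, let $n=2T^4$, and use coordinates $u=(u_0,\dots,u_n)$. Put
$$G_0(u)=-\sum_{i=0}^n\ln u_i-T^4\ln\Big(T^4+n+1-\sum_{i=0}^nu_i\Big).$$
This is a self-concordant barrier for a simplex, with parameter at most $T^4+n+1$ and analytic center $e=(1,\dots,1)$.

Given $J\subset\{1,\dots,n\}$ and disjoint sets $S_1,\dots,S_s\subset\{1,\dots,n\}$ of size $T^2$, with $s\le T$, define
$$G=G_0+\sum_{i\in\{1,\dots,n\}\setminus J}b(u_i-2)+\sum_{l=1}^sb(2-\zeta_l(u)),\qquad\zeta_l(u)=4^lu_0+\frac1{6T^2}\sum_{i\in S_l}u_i .\tag{4.2}$$
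The added terms impose $u_i<3$ for $i\notin J\cup\{0\}$, and $\zeta_l>1$ for $l\le s$.

**Lemma 4.1.** *$F=40^3G$ is a self-concordant barrier for a polytope. Its parameter is at most $6\cdot40^3T^4$, and its analytic center is $e$.*

**Proof.** All the added terms vanish near $e$, so $G'(e)=0$. The domain of $G$ is the interior of a polytope, and $G$ tends to infinity at its boundary.

Write the added terms as $b(\xi_j(u))$ with $\xi_j$ affine. Fix a point $u$ and a direction $d$, and call $j$ active if $\xi_j(u)>0$. Let $\xi_j[d]$ denote the derivative along $d$, and put $\rho_i=d_i/u_i$.

An active term with $\xi_j=u_i-2$ has $\xi_j[d]^2\le9\rho_i^2$. An active term with $\xi_j=2-\zeta_l$ has $\zeta_l(u)<2$, so the Cauchy–Schwarz inequality gives
$$\xi_j[d]^2\le2\Big(4^lu_0\rho_0^2+\frac1{6T^2}\sum_{i\in S_l}u_i\rho_i^2\Big)\le2\cdot4^lu_0\rho_0^2+4\sum_{i\in S_l}\rho_i^2 .$$
Over the active $l$, the numbers $4^lu_0$ belong to a geometric sequence and are less than $2$. Their sum is therefore at most $8/3$. Since the sets $S_l$ are disjoint,
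$$\sum_{j\text{ active}}\xi_j[d]^2\le13\sum_{i=0}^n\rho_i^2\le13\,G_0''[d,d].$$
By (4.1) and the superadditivity of $x^{3/2}$,
$$|G'''[d,d,d]|\le2\Big(G''[d,d]+3\sum_{j\text{ active}}\xi_j[d]^2\Big)^{3/2}\le2\,(40\,G''[d,d])^{3/2}.$$
Hence $40^3G$ is self-concordant. Finally, (4.1) and the Cauchy–Schwarz inequality give
$$G'[d]^2\le(T^4+2n+1+T)\,G''[d,d]\le6T^4G''[d,d].\qquad\square$$

**Proof of Theorem 4.2.** Take $T=\lfloor(\vartheta/(6\cdot40^3))^{1/4}\rfloor$, $q(u)=u_0$ and $x_0=e$. For a run of the method on any barrier from Lemma 4.1, define $\mu_k\in\mathbb R^n$ by
$$\mu_{k,i}=\max_{l\le k}\ln x_{l,i},\qquad1\le i\le n .$$
Since $F''(u)\succeq\operatorname{diag}(u_i^{-2})$, every admissible step from $u$ has $\sum_i(d_i/u_i)^2\le\frac1{25}$. It follows that
$$\mu_0=0,\qquad\|\mu_{k+1}-\mu_k\|_2\le\tfrac15 .\tag{4.3}$$

We construct barriers $F_1,\dots,F_{T+1}$. For $s\le T$, the barrier $F_s$ uses sets $S_1,\dots,S_s$ and $J=\{i_1,\dots,i_{s-1}\}$, where $i_l\in S_l$. Its run will satisfy
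$$\mu_{(s-1)T,i}\le\tfrac15\qquad(i\in S_s).\tag{4.4}$$
The set $S_1$ is arbitrary.

Given $F_s$, run the method on it for $sT$ steps. By (4.3), the last $T$ steps change $\mu$ by at most $T/5$ in norm. As $|S_s|=T^2$, (4.4) shows that some $i_s\in S_s$ has $\mu_{sT,i_s}\le\frac25$. On all trust regions met so far, we therefore have
$$u_{i_s}\le\tfrac65\exp(\tfrac25)<2 .\tag{4.5}$$
Also by (4.3), at most $(sT)^2\le T^4$ indices satisfy $\mu_{sT,i}>\frac15$. So if $s<T$, we can choose a set $S_{s+1}$ of $T^2$ other indices, disjoint from $S_1,\dots,S_s$. Obtain $F_{s+1}$ from $F_s$ by adding $i_s$ to $J$ and, if $s<T$, including the term for $S_{s+1}$.

On the domain of $F_s$ we have $\zeta_s>1$, and $u_i<3$ for all $i\in S_s$. Hence
$$4^su_0>\tfrac12\quad\text{on the domain of }F_s .\tag{4.6}$$
If $s<T$, this gives $\zeta_{s+1}>2$, so the new term vanishes there. Thus $F_{s+1}=F_s$ on the open part of that domain where $u_{i_s}<2$. By (4.5), the method generates the same $x_0,\dots,x_{sT}$ for both barriers. This also establishes (4.4) for the next stage.

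In particular, the iterates $x_0,\dots,x_{T^2}$ for $F=F_{T+1}$ lie in the domain of $F_T$. By (4.6), they all satisfy $q(x_k)>\frac124^{-T}$.

Now consider the following curve from $e$. First raise $u_{i_1},\dots,u_{i_T}$ together from $1$ to $12T^2$. Then lower $u_0$ from $1$ to $\frac124^{-T}$. Let $y$ be its end.

Along this curve every $\zeta_l$ exceeds $2$, and $u_i=1$ for $i\notin J\cup\{0\}$. So $F=40^3G_0$ near the curve. The argument of the last logarithm in $G_0$ is at least $T^4-12T^3\ge T^4/2$. The length of the curve in the metric $G_0''$ is therefore at most
$$\sqrt T\ln(12T^2)+24T+\ln(2\cdot4^T)+2/T^2\le CT .$$
By the remark after Lemma 2.1, $y$ is reachable in $m\le CT$ steps. Since $q(y)=\frac124^{-T}$ and $T^2\ge Tm/C\ge c_0\vartheta^{1/4}m$, the theorem follows. □

We close with the scope of these results. Theorems 3.1 and 4.2 show that, for convex quadratic objectives whose rank is at most a fixed constant, the best worst-case factor attainable by a local method is $\Theta(\vartheta^{1/4})$. For unrestricted rank they leave a gap of $\ln(r+2)$, and we do not know whether this factor is necessary. The bounds count steps from the exact analytic center; they do not include the cost of finding it or the bit complexity of the subproblems.

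## References

[1] I.I. Dikin, 1967, Iterative solution of problems of linear and quadratic programming, Soviet Math. Doklady. 8, 674-675.

[2] P. Dvurechensky and Yu. Nesterov, 2024, Improved global performance guarantees of second-order methods in convex minimization, arXiv:2408.11022.

[3] C. Gupta, S. Balakrishnan and A. Ramdas, 2021, Path length bounds for gradient descent and flow, Journal of Machine Learning Research. 22.

[4] Y. Lu and Y. Yuan, 2008, An interior-point trust-region polynomial algorithm for convex quadratic minimization subject to general convex constraints, Optimization Methods and Software. 23, 251-258.

[5] A.S. Nemirovsky and D.B. Yudin, 1983, Problem Complexity and Method Efficiency in Optimization, Wiley, New York.

[6] Yu. Nesterov, 2004, Introductory Lectures on Convex Optimization, Kluwer, Boston.

[7] Yu. Nesterov and A. Nemirovski, 2008, Primal central paths and Riemannian distances for convex sets, Foundations of Computational Mathematics. 8, 533-560.

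[8] Yu. Nesterov and M.J. Todd, 2002, On the Riemannian geometry defined by self-concordant barriers and interior-point methods, Foundations of Computational Mathematics. 2, 333-361.

[9] Q. Tran-Dinh, A. Kyrillidis and V. Cevher, 2014, An inexact proximal path-following algorithm for constrained convex minimization, SIAM Journal on Optimization. 24, 1718-1745.

[10] S.A. Vavasis and Y. Ye, 1996, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Program. 74, 79-120.
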